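# Conditions for the Exact Optimality of Fixed-Lead Stopping in Multinomial Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** In multinomial selection, $k$ alternatives compete in independent trials, and the most probable winner is to be identified with few trials. For $k\ge3$, optimal procedures have been obtained by linear or dynamic programming, while simple rules have been justified asymptotically. We study the rule that stops when one alternative is $r$ wins ahead of all others. We give conditions under which it exactly minimizes the expected number of trials among all procedures that match its probability of correct selection. Competing procedures may randomize and may know the win probabilities up to labeling. The result holds for every $r$ if the best alternative has probability at least $3/4$, or if it has probability at least $1/2$ and the others are equally likely. It holds for all sufficiently large $r$ whenever the best has probability at least $1/2$, and this constant cannot be lowered uniformly in $k$. These statements allow an unbounded number of trials. Under the same conditions, with $r\ge2$, the rule can be made optimal for any finite budget, at the accuracy it then attains, by altering it only within a bounded number of trials of the deadline.

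## 1. INTRODUCTION

Suppose that each of a sequence of independent trials is won by one of $k\ge3$ alternatives. Write the win probabilities in decreasing order as $p_1>p_2\ge\dots\ge p_k>0$, and let $\mathbf p=(p_1,\dots,p_k)$. An unknown permutation $\sigma$, the *assignment*, gives alternative $a$ the rank $\sigma(a)$ and the win probability $p_{\sigma(a)}$. The alternative of rank 1 is the best.

A procedure conducts a random number $N$ of trials and then selects an alternative. It may use the whole history, randomize, and depend on $\mathbf p$. Its probability of correct selection $\mathrm P(\mathrm{CS})$ and its expected sample size $\mathrm E[N]$ are averaged over the $k!$ assignments. Averaging has no effect on procedures that treat the labels symmetrically. A procedure is *optimal at level $P^\star$* if it minimizes $\mathrm E[N]$ subject to $\mathrm P(\mathrm{CS})\ge P^\star$. The vector most often used for design is the slippage configuration $\mathrm{SC}(\theta)$, in which $p_1/p_j=\theta$ for all $j\ge2$.

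Tollefson, Goldsman, Kleywegt, and Tovey (TGKT) (2014) compute optimal procedures under a budget $N\le b$. Their linear program (LP), and its mixed-integer version (MIP) for deterministic procedures, return a table with an entry for every vector of win counts. The table has to be recomputed for each $\mathbf p$. This leaves open whether the optimum has a simple form, and whether knowing $\mathbf p$ saves any trials.

We answer both questions for a large set of probability vectors. Let $\eta$ be the vector of win counts. Its *lead* $\ell(\eta)$ is the largest count minus the second largest. Let $\mathcal M_r$ be the procedure that stops when the lead reaches $r$, and let $N_r$ and $P_r$ be its sample size and its $\mathrm P(\mathrm{CS})$. We prove that $\mathcal M_r$ is optimal at level $P_r$:

- for every $r$, in $\mathrm{SC}(\theta)$ with $\theta\ge k-1$ (equivalently, $p_1\ge1/2$);
- for every $r$, at every $\mathbf p$ with $p_1\ge3/4$;
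- for all sufficiently large $r$, at every $\mathbf p$ with $p_1\ge 1/2$, and also at every $\mathbf p$ with
$$\kappa(\mathbf p)\equiv\sum_{j=3}^k\frac{p_j}{p_1-p_j}<1.$$

In these cases a rule that does not use $\mathbf p$ is as good as any rule designed for $\mathbf p$. The slippage condition is nearly necessary: if $5\le\theta\le k-3$, then $\mathcal M_r$ is suboptimal for all sufficiently large $r$. As in TGKT's LP, the constraint is imposed at the given $\mathbf p$. We make no claim about least favorable configurations.

Earlier work is reviewed in §2, and the main theorems are stated in §3. We treat finite budgets and levels between $P_r$ and $P_{r+1}$ in §4, and conclude in §5. The Appendix proves the main theorems.

## 2. LITERATURE REVIEW

The procedure that we study is due to Alam (1971).

**Procedure $\mathcal M_r$:**

1. Choose an integer $r\ge1$.
2. Conduct trials until the first time $N_r$ at which $\ell(\eta)=r$.
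3. Select the alternative with the most wins.

It satisfies $P_r\ge p_1^r/\sum_jp_j^r$; see Levin and Robbins (1981). Ramey and Alam (1979) and Chen (1992) add stopping conditions that bound its sample size. In the slippage configuration it is the test of Armitage (1950) with equal thresholds. It is also used to combine repeated answers from language models (Meyerson et al. 2025).

For $k=2$, $\mathcal M_r$ is a sequential probability ratio test, so it is exactly optimal by the theorem of Wald and Wolfowitz (1948). Boyarskaya and Ipeirotis (2021) discuss this case for crowdsourcing. When $k=2$, the condition $p_1\ge1/2$ holds automatically.

For more than two hypotheses, Arrow, Blackwell, and Girshick (1949) characterize Bayes procedures recursively and show that their stopping regions are convex. The closest earlier result on explicit rules is that of Lorden (1977). He combines one-sided tests to come within $o(1)$ of the least expected sample size as the error probabilities vanish, and his rules agree with a Bayes rule with probability tending to one. Huang, Ma, and Zhou (2026) treat our setting, with $\mathbf p$ known up to labeling. They obtain first-order asymptotic optimality for a posterior rule based on the two largest counts and the total. We know of no earlier proof that $\mathcal M_r$ is exactly optimal for $k\ge3$ and $r\ge2$.

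**Remark.** Several of our tools are borrowed. The passage through a Bayes problem is from Wald and Wolfowitz, convexity is from Arrow et al., and comparison with one-sided tests is from Lorden. Calibrating a state by a critical cost follows Gittins (1979). Exchanges of labels are standard in selection theory, as in Levin and Robbins. The run identity in Lemma A.2 is a stopped version of the pattern identities of Li (1980) and Guibas and Odlyzko (1981).

## 3. EXACTLY OPTIMAL SELECTION

We attach to each count vector the sampling cost at which further trials cease to be worthwhile. Optimality of $\mathcal M_r$ follows when these costs are ordered by the lead. Throughout, put
$$x_j\equiv p_j/p_1,\qquad s_r\equiv\sum_{j\ge2}x_j^r,\qquad s\equiv s_1=1/p_1-1.$$

### 3.1. The Bayes Problem

Let each trial cost $cp_1$, where $c>0$. For nonnegative weights $w=(w_\sigma)$, the payoff of a procedure $\mathcal M$ is
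$$R_c(w,\mathcal M)\equiv\sum_\sigma w_\sigma\{\mathrm P_\sigma(\mathrm{CS})-cp_1\mathrm E_\sigma[N]\}.$$
A procedure is *Bayes* if it maximizes this payoff. The weights are uniform unless stated otherwise.

Selecting $a$ immediately yields $g_a(w)\equiv\sum_{\sigma(a)=1}w_\sigma$. Define
$$K_a(c)\equiv\{w: R_c(w,\mathcal M)\le g_a(w)\text{ for every bounded }\mathcal M\}.$$
By truncation, the defining inequality extends to unbounded procedures. The set $K_a(c)$ is a convex cone that grows with $c$, and membership is a closed condition on $(w,c)$. It contains every $w$ supported on $\{\sigma:\sigma(a)=1\}$.

After counts $\eta$, the posterior is proportional to $w_\sigma(\eta)\equiv\prod_ap_{\sigma(a)}^{\eta_a}$. Let $\sigma^j$ denote $\sigma$ with ranks 1 and $j$ exchanged. If $\sigma(a)=1$ and $\sigma(a')=j$, then
$$w_{\sigma^j}(\eta)=w_\sigma(\eta)\,x_j^{\eta_a-\eta_{a'}}.\tag{3.1}$$
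Hence the best selections are exactly the alternatives with the largest count, which we call leaders. Every assignment in which $a$ is not best equals $\sigma^j$ for exactly one pair $(\sigma,j)$ with $\sigma(a)=1$ and $j\ge2$.

The constrained and Bayes problems are linked as follows. A Bayes procedure is optimal at its own $\mathrm P(\mathrm{CS})$. Conversely, the infimum $V(P^\star)$ of $\mathrm E[N]$ at level $P^\star$ is convex, because procedures can be mixed. It vanishes at $1/k$ and is positive above $1/k$. It therefore has a supporting line of positive slope $1/(cp_1)$ at each $P^\star>1/k$ interior to the feasible range. Any optimal procedure at that level is Bayes for $c$ and has $\mathrm P(\mathrm{CS})=P^\star$. The same holds under a budget.

### 3.2. The Index

Scale $w(\eta)$ to sum to one. Let $g(\eta)$ be the payoff from selecting a leader immediately. Let $C_c(\eta)$ be the supremum of the payoffs of procedures that conduct at least one more trial. As a function of $c$, it is convex and continuous, and it decreases at rate at least $p_1$. Define the *index*
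$$\gamma(\eta)\equiv\inf\{c>0:C_c(\eta)\le g(\eta)\}.$$
For a leader $a$, we have $w(\eta)\in K_a(c)$ if and only if $c\ge\gamma(\eta)$. Stopping is strictly better if $c>\gamma(\eta)$, continuing is strictly better if $c<\gamma(\eta)$, and the actions tie if $c=\gamma(\eta)$. By dynamic programming, a procedure with finite mean is Bayes if and only if it almost surely takes a best action at every step.

Put
$$\gamma_r^+\equiv\sup\{\gamma(\eta):\ell(\eta)\ge r\},\qquad \gamma_r^-\equiv\inf\{\gamma(\eta):\ell(\eta)<r\}.$$

**Definition 3.1.** The vector $\mathbf p$ is *separated at $r$* if $\gamma_r^+<\gamma_r^-$.

**Lemma 3.1.** *If $\mathbf p$ is separated at $r$, then $\mathcal M_r$ is the unique optimal procedure at level $P_r$, up to null sets.*

*Proof.* If $N_r>n$, the best alternative is fewer than $r$ wins ahead of some competitor after $n$ trials. Hoeffding's inequality shows that $\mathrm P(N_r>n)$ decays exponentially. For $c\in(\gamma_r^+,\gamma_r^-)$, $\mathcal M_r$ always takes the strictly best action, so it is the unique Bayes procedure. Any procedure with $\mathrm P(\mathrm{CS})\ge P_r$ and $\mathrm E[N]\le\mathrm E[N_r]$ is also Bayes for $c$. ∎

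### 3.3. Optimal Procedures

**Theorem 3.1.** *Let $k\ge3$. Procedure $\mathcal M_r$ is optimal at level $P_r$ in each of the following cases:*

*(a) $\mathbf p=\mathrm{SC}(\theta)$ with $\theta\ge k-1$, and $r\ge1$;*

*(b) $p_1\ge3/4$, and $r\ge1$;*

*(c) $p_1\ge1/2+\varepsilon$ with $\varepsilon>0$, and $r\ge r_0(\varepsilon)$, where $r_0(\varepsilon)$ does not depend on $k$ or $\mathbf p$;*

*(d) $p_1\ge1/2$ or $\kappa(\mathbf p)<1$, and $r\ge r_0(\mathbf p)$.*

*In each case with $r\ge2$, $\mathbf p$ is separated at $r$, so the optimal procedure is unique.*

**Theorem 3.2.** *Let $\mathbf p=\mathrm{SC}(\theta)$, where $\theta>1+\sqrt2$ and*
$$k-1>\theta+1+\frac{2\theta+2}{\theta^2-2\theta-1}.\tag{3.2}$$
*Then, for all sufficiently large $r$, $\mathcal M_r$ is not optimal at level $P_r$. In particular, this holds when $5\le\theta\le k-3$.*

At $\theta=k-3$ we have $p_1=(k-3)/(2k-4)$, which tends to $1/2$. Thus no smaller constant can replace $1/2$ in Theorem 3.1(d) for all $k$.

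**Example.** TGKT's two examples with $k=3$ use $\theta=2$ and $\theta=3$. Both configurations fall under (a). For general $\mathbf p$ with $k=3$, the condition $\kappa(\mathbf p)<1$ says that $p_1>2p_3$. This covers 90% of the simplex by area. Indeed, representing a uniform point by three normalized exponential variables gives the complement the probability $\int_0^\infty3e^{-t}(e^{-t}-e^{-2t})^2\,dt=1/10$.

## 4. RESULTS FOR BUDGETS AND INTERMEDIATE LEVELS

Separation also describes the solutions of TGKT's budgeted problem.

**Corollary 4.1.** *Suppose that $\mathbf p$ is separated at $r$.*

*(i) The LP value at level $P_r$ is at least $\mathrm E[N_r]$ for every feasible budget $b$, and it converges to $\mathrm E[N_r]$ exponentially fast as $b\to\infty$.*

*(ii) There is a constant $n_0$, independent of $b$, with the following property. For every $b$, some deterministic procedure agrees with $\mathcal M_r$ whenever at least $n_0$ trials remain, and solves both the LP and the MIP at its own level $P_{r,b}$. Moreover, $P_{r,b}\to P_r$.*

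*Proof.* The lower bound in (i) is Lemma 3.1. Truncating $\mathcal M_r$ at $b$ lowers $\mathrm P(\mathrm{CS})$ by at most $\mathrm P(N_r>b)$. This loss is repaired by mixing in, with weight $O(\mathrm P(N_r>b))$, one fixed-sample procedure with $\mathrm P(\mathrm{CS})>P_r$. The mixture is feasible for the LP when $b$ is large, which proves (i).

For (ii), fix $c_r\in(\gamma_r^+,\gamma_r^-)$ and solve the budgeted Bayes problem by backward induction, stopping at ties. The solution is a symmetric deterministic rule based on the counts. A budget cannot increase the value of continuing, so stopping remains strictly better when $\ell(\eta)\ge r$.

If $\ell(\eta)<r$, following $\mathcal M_r$ gains at least $(\gamma_r^--c_r)p_1$ over stopping. Its expected remaining duration is at most $1/(c_rp_1)$, since its payoff is nonnegative. Truncation after $n$ more trials therefore loses at most $1/(c_rp_1n)$. Any $n_0>1/\{c_rp_1^2(\gamma_r^--c_r)\}$ makes continuing strictly better. Finally, $|P_{r,b}-P_r|\le \mathrm P(N_r>b-n_0)$. ∎

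**Corollary 4.2.** *Suppose that $\mathbf p$ is separated at $r$ and at $r+1$, and that $P_r<P^\star<P_{r+1}$. For $b=\infty$ and for all sufficiently large finite $b$, every optimal procedure at level $P^\star$ satisfies*
$$\min\{N_r,\,b-n_0\}\le N\le N_{r+1}\quad\text{almost surely}.$$
*If also $k=3$, $\mathbf p=\mathrm{SC}(\theta)$, and $b=\infty$, then some optimal procedure is a mixture of two rules of the following form: stop when the lead is $r+1$, or when the lead is $r$ and $\max_a\eta_a-\min_a\eta_a$ lies in a specified interval, possibly empty or unbounded.*

*Proof.* Choose $c_r$ and $c_{r+1}$ as in the preceding proof. Let $c$ correspond to a supporting line at $P^\star$. The slopes of a convex function are monotone, and $P_{r,b}<P^\star<P_{r+1,b}$ for large $b$. Hence $c_{r+1}\le c\le c_r$. Stopping is then strictly better at lead $r+1$. Continuing is strictly better at leads below $r$ when at least $n_0$ trials remain.

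For the last assertion, consider the Bayes rules that stop when $\gamma\le c$ and when $\gamma<c$. They are the almost sure limits of the rules that stop when $\gamma\le c'$, as $c'\downarrow c$ and $c'\uparrow c$, respectively. By monotonicity of slopes, their values of $\mathrm P(\mathrm{CS})$ bracket $P^\star$. A mixture attaining $P^\star$ is Bayes, and hence optimal. At lead $r$, the posterior weights of the three alternatives are proportional to $(1,\theta^{-r},\theta^{-d})$, where $d=\max_a\eta_a-\min_a\eta_a$. These points are collinear, so convexity makes each stopping set an interval in $d$. ∎

## 5. CONCLUSIONS

Under the conditions of Theorem 3.1, the selection problem at level $P_r$ is solved exactly by waiting for a lead of $r$. Randomization and knowledge of $\mathbf p$ save nothing at that level. For the slippage configuration with $\theta\ge5$, Theorems 3.1 and 3.2 decide optimality for large $r$ except when $k-3<\theta<k-1$.

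Two further questions remain. We have not proved optimality for every $r$ when $1/2\le p_1<3/4$ and the inferior probabilities differ. Also, at intermediate levels, the decisions at lead exactly $r$ generally still have to be computed.

## A. APPENDIX: PROOFS OF THEOREMS 3.1 AND 3.2

Upper bounds on the index come from splitting a posterior into two-point problems. Lower bounds come from explicit procedures that stop when an alternative wins many trials in a row.

### A.1. Two Assignments

Fix $\sigma$ with $\sigma(a)=1$ and $\sigma(a')=j\ge2$, and put $x=x_j$. For $0<z<1$, let $v(z)$ put weight 1 on $\sigma$ and weight $z$ on $\sigma^j$. Let $D_t$ be the number of wins of $a'$ minus that of $a$ in the next $t$ trials. Define
$$f_n(z)\equiv n+\frac{(1-zx)(1-x^n)}{(1-x)(z-x^n)},\qquad G(z)\equiv\frac{1-x}{\min_{n:\,x^n<z}f_n(z)}.$$

**Lemma A.1.**

*(i) If $c\ge G(z)$, then $v(z)\in K_a(c)$. Also, $G(z)\le z(1-x)^2/(1-z)$.*

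*(ii) If $z<z_0<1$, then $1/G(z)\ge1/G(z_0)+(1/z-1/z_0)/(1-x)^2$.*

*(iii) If $z_0=x^{r-1}$ with $r\ge2$, then*
$$G(z_0)=\frac{z_0(1-x)^2}{1-x^{2r-1}+(2r-1)x^{r-1}(1-x)}.$$
*Let $\mathcal S$ sample until $D_t$ equals $-1$ or $2r-1$, selecting $a$ or $a'$, respectively. At weights $v(z_0)$ and cost $G(z_0)$, its payoff is 1. Any procedure that stops with $D_N\le-2$ with positive probability has payoff less than 1.*

*Proof.* Put $Z(n)=zx^{-n}$ and
$$\phi(n)=1+\frac c{1-x}\left\{\frac{(1-zx)(x^{-n}-1)}{1-x}+n\,(Z(n)-1)\right\}.$$
Under $\sigma$, $D_t$ steps up with probability $p_1x$ and down with probability $p_1$. Thus $x^{-D_t}$ is a martingale, and $D_t(Z(D_t)-1)$ has mean increment $p_1(1-x)(1+Z(D_t))$. Hence $\phi(D_t)$ has mean increment $cp_1(1+Z(D_t))$. Since $x^{-D_t}$ is the likelihood ratio of $\sigma^j$ to $\sigma$, every bounded procedure satisfies
$$
\begin{aligned}
R_c(v(z),\mathcal M)&\le\mathrm E_\sigma\Big[\max\{1,Z(D_N)\}-cp_1\sum_{t<N}(1+Z(D_t))\Big]\\
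&=1-\mathrm E_\sigma\big[\phi(D_N)-\max\{1,Z(D_N)\}\big].
\end{aligned}\tag{A.1}
$$
As a function of $Z$, $\phi$ is strictly convex. Since $\phi(0)=\phi(-1)=1$, we have $\phi(n)>1$ at all other integers. When $Z(n)>1$, the inequality $\phi(n)\ge Z(n)$ is equivalent to $cf_n(z)\ge1-x$. This proves the first claim in (i). The second follows from $(1-x^n)/(z-x^n)\ge1/z$.

For (ii), note that when $x^n<z$,
$$f_n(z)-f_n(z_0)=\frac{(1-x^n)(1-x^{n+1})(z_0-z)}{(1-x)(z-x^n)(z_0-x^n)}\ge\frac{z_0-z}{(1-x)zz_0}.$$

For (iii), substitution gives
$$f_{2r-2}(z_0)=f_{2r-1}(z_0)=2r-1+\frac{1-x^{2r-1}}{(1-x)z_0}.$$
At $c=(1-x)/f_{2r-1}(z_0)$, the convex function $\phi-Z$ vanishes at two consecutive lattice points. It is therefore nonnegative at all lattice points, so $c=G(z_0)$. The walk stays bounded under $\mathcal S$, and (A.1) holds for $\mathcal S$ with equality and value 1. The last claim follows from (A.1) by truncation, since $\phi(n)>1>Z(n)$ for $n\le-2$. ∎

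### A.2. Stopping on Runs

Fix $L\ge1$. A procedure *uses runs for $a$* if it stops and selects $a$ as soon as $a$ wins $L$ consecutive trials, and never otherwise stops at a trial won by $a$. Put
$$h_j\equiv\Big(p_1\sum_{i=1}^Lp_j^{-i}\Big)^{-1},\qquad H\equiv\sum_{j\ge2}h_j.$$

**Lemma A.2.** *If a procedure uses runs for $a$, then under $\sigma$ it ends with such a run with probability $h_{\sigma(a)}\,p_1\mathrm E_\sigma[N]$.*

*Proof.* Let $j=\sigma(a)$, and let $\pi_t$ be the probability of ending with a run of $a$ at trial $t$. If $N>n$ and $a$ wins the next $L$ trials, the procedure ends with a run of $a$ at one of those trials. Therefore
$$p_j^L\,\mathrm P_\sigma(N>n)=\sum_{i=1}^L\pi_{n+i}\,p_j^{L-i}.$$
Sum over $n\ge0$, using $\pi_t=0$ for $t<L$. ∎

**Lemma A.3.** *Let $\tau\ge1$ be a possibly infinite stopping time that can occur only at a trial won by $a$. Put*
$$Y=\sum_{\sigma(a)\ne1}w_\sigma \mathrm P_\sigma(\tau=\infty),\qquad T=p_1\sum_{\sigma(a)=1}w_\sigma\mathrm E_\sigma[\tau],$$
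*and suppose that $Y\ge\Gamma T>0$.*

*(i) If $(c+H)(1/\Gamma+1/h_1)<1$ for some $L$, then $w\notin K_a(c)$.*

*(ii) Given $\delta\in(0,1/2)$, we have $w\notin K_a((1-2\delta)\Gamma)$ whenever $\Gamma$ is below a positive constant depending only on $\delta$ and $\mathbf p$. For fixed $\bar s<1$, one constant serves for all $k$ and $\mathbf p$ with $s\le\bar s$.*

*Proof.* Select $a$ at $\tau$, and use runs for every other alternative. If $\sigma(a)=1$, Lemma A.2 shows that the payoff under $\sigma$ is at least $1-(c+H)p_1\mathrm E_\sigma[\tau]$.

If $\sigma(a)\ne1$, the payoff is $(h_1-c)p_1\mathrm E_\sigma[N]$. On $\{\tau=\infty\}$ the procedure ends with a run, so $\mathrm P_\sigma(\tau=\infty)\le(h_1+H)p_1\mathrm E_\sigma[N]$. As $c+H<h_1$, the payoff is at least $\{1-(c+H)/h_1\}\mathrm P_\sigma(\tau=\infty)$. The total gain over $g_a(w)$ is thus at least
$$\{1-(c+H)/h_1\}\Gamma T-(c+H)T>0.$$

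For (ii), take the largest $L$ with $h_1\ge\Gamma/\delta$. Increasing $L$ by one multiplies $1/h_1$ by at most $1+1/p_1$, so $h_1\le(1+1/p_1)\Gamma/\delta$. Also, $H\le p_1^{L-1}s_L\le Ls_Lh_1$. As $\Gamma\to0$, we have $L\to\infty$ and $Ls_L\to0$, so eventually $H\le\delta\Gamma$. Then (i) applies, because $(1-\delta)(1+\delta)<1$. If $s\le\bar s$, these limits are uniform, since $p_1>1/2$ and $s_L\le\bar s^{\,L}$. ∎

### A.3. Proof of Theorem 3.1(a)

Put $x=1/\theta$ and $m=k-1$, so that $s=mx\le1$, $x\le1/2$, and $p_1\ge1/2$. There are only $k$ distinct distributions, one for each choice of the best alternative. We write their weights as $(1,z_2,\dots,z_k)$ and label the alternatives so that 1 is a leader. At counts $\eta$, $z_a=x^{\eta_1-\eta_a}$.

First let $r=1$ and $c=\gamma(\mathbf 0)>0$. Both $(1,\dots,1)$ and $(1,0,\dots,0)$ belong to $K_1(c)$, so $(1,x,\dots,x)$ does too. Conducting exactly one trial is therefore Bayes.

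Now let $r\ge2$, $z_0=x^{r-1}$, and $G=G(z_0)$. Write $G=qz_0(1-x)^2$. Lemma A.1(iii) gives
$$1\le1/q\le1+(2r-1)2^{-r}\le7/4.$$
Define $c_0$ by $1/c_0=1/G+x/\{(1-x)^3z_0\}$. Then
$$c_0\le z_0(1-x)^3,\qquad G-c_0=\frac{x^r(1-x)^2q^2}{1-x+qx}\ge\frac{16x^r(1-x)^2}{7(7-3x)}.\tag{A.2}$$

*Step 1: $K_1(c_0)$ contains every vector with $\sum_{a\ge2}z_a\le(1-x)z_0$.* Lemma A.1(ii) gives $c_0\ge G((1-x)z_0)$. The claim follows from Lemma A.1(i) and convexity.

*Step 2: for some $c>c_0$, $K_1(c)$ contains no vector with $\max_{a\ge2}z_a\ge z_0$.* By relabeling and mixing with $(1,0,\dots,0)$, we may assume $z_2=z_0$. Run $\mathcal S$ on alternatives 1 and 2, and use runs of length $L=r+1$ for all the others.

If some $a\ge3$ is best, the payoff is $(h_1-c)p_1\mathrm E[N]$. This is nonnegative for $c$ near $c_0$, since $x(1-x)^3\le27/256$ gives
$$c_0\le2^{2-r}\cdot\tfrac{27}{256}<2^{-r-1}<h_1.$$

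If 1 or 2 is best, the runs can only shorten $\mathcal S$. They lower its probability of correct selection by at most $H'p_1\mathrm E[N]$, where $H'=(m-1)h_2$. These two hypotheses therefore contribute at least $R_{c+H'}(v(z_0),\mathcal S)$, which exceeds 1 if $c+H'<G$. Using $(m-1)x\le s(1-x)$ and $sp_1^r\le s/(1+s)^2\le1/4$, we obtain
$$H'\le\frac{(m-1)x^{r+1}p_1^r}{1+xp_1}\le\frac{x^r(1-x)}{4+2x}.$$
By (A.2), $H'<G-c_0$ provided that $11x+32x^2<15$. This holds for $x\le1/2$. Any $c$ slightly larger than $c_0$ now proves the claim. In particular, $c^*\equiv\gamma_r^->c_0$.

*Step 3: $\gamma_r^+\le c^*$.* Take count vectors with lead below $r$ whose indices tend to $c^*$. By compactness and closedness, there is a vector $w^*=(1,z_2^*,\dots,z_k^*)\in K_1(c^*)$ with $\max_{a\ge2}z_a^*\ge z_0$. Averaging over permutations of the last $m$ coordinates gives $(1,y,\dots,y)\in K_1(c^*)$, where $y\ge z_0/m\ge x^r$. Hence
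$$w^\circ\equiv(1,x^r,\dots,x^r)\in K_1(c^*).$$
Every other vertex of the cube $\{1\}\times[0,x^r]^m$ has $\sum_{a\ge2}z_a\le(m-1)x^r\le(1-x)z_0$. These vertices lie in $K_1(c_0)$ by Step 1. The cube contains the weights of all count vectors with lead at least $r$, so the claim follows by convexity.

*Step 4: the inequality is strict.* Since $c_0<c^*$, it suffices to rule out $\gamma(r,0,\dots,0)=c^*$. Suppose that equality holds. Let $\mathcal M'$ start at $(r,0,\dots,0)$, conduct one trial, and then stop as soon as the lead is at least $r$. By Step 3 it always takes a best action at cost $c^*$, so $R_{c^*}(w^\circ,\mathcal M')=1$.

By symmetry, its payoff at general weights is $1-A+B\sum_{a\ge2}z_a$, where $A>0$ and $B=A/(mx^r)$. Since $w^*\in K_1(c^*)$, it follows that $\sum_{a\ge2}z_a^*\le mx^r\le z_0$. After relabeling, therefore, $w^*=(1,z_0,0,\dots,0)$ and $R_{c^*}(w^*,\mathcal M')=1$.

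We must have $c^*\ge G$, since otherwise $\mathcal S$ would beat stopping at $w^*$. Thus $R_G(w^*,\mathcal M')\ge1$. However, $\mathcal M'$ stops with $D_N=-2$ when the successive winners are $3,3,1,1$. This contradicts Lemma A.1(iii). Hence $\mathbf p$ is separated at $r$. ∎

### A.4. Proof of Theorem 3.1(b)–(d)

**Lemma A.4.** *If $s_r<1$, then*
$$\gamma_r^+\le\bar c_r\equiv\frac{\sum_{j\ge2}x_j^r(1-x_j)^2}{1-s_r}.$$

*Proof.* The numbers $\lambda_j=x_j^r\{1+(1-x_j)^2/\bar c_r\}$, $j\ge2$, sum to one. Suppose that $a$ leads by at least $r$. For each $\sigma$ with $\sigma(a)=1$, pair a fraction $\lambda_j$ of its weight with the whole weight of $\sigma^j$. By (3.1), this pair is a multiple of $v(z)$ with $z\le x_j^r/\lambda_j$. Equivalently, $z(1-x_j)^2/(1-z)\le\bar c_r$. Each pair lies in $K_a(\bar c_r)$ by Lemma A.1(i), and the pairs sum to $w(\eta)$. ∎

Let $\mu$ be the number of ranks $j$ with $p_j=p_2$. Define
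$$\beta_j=x_j^{r-1}(1-x_j)^2,\qquad\Gamma_1=\frac1s\sum_{j\ge2}x_j\beta_j,\qquad\Gamma_2=\frac{\mu x_2^r(1-x_2)}{\sum_{j\ge2}x_j/(1-x_j)}.$$

**Lemma A.5.** *Let $a$ be a leader at $\eta$, with $\ell(\eta)<r$. Let $\tau$ be the number of further trials until $a$ is at least $r$ ahead of every other alternative. With $w=w(\eta)$ in Lemma A.3, we have $Y\ge\Gamma_2T$. If $\beta_2\ge\dots\ge\beta_k$, we also have $Y\ge\Gamma_1T$.*

*Proof.* All sums over $\sigma$ below are restricted to $\sigma(a)=1$. At counts $\eta'$, call $r-(\eta'_a-\eta'_{a'})$ the *deficit* of $a'\ne a$. Let $u_j$ be the deficit of the alternative that has rank $j$ under $\sigma$. Put
$$Y_j=\sum_\sigma w_{\sigma^j}(\eta)\mathrm P_{\sigma^j}(\tau=\infty),\qquad T_j(u)=p_1\sum_\sigma w_\sigma(\eta)\,\mathrm E_\sigma\big[\#\{n<\tau:u_j(n)=u\}\big].$$
Then $Y=\sum_jY_j$.

Under $\sigma^j$, the walk $u_j$ steps up with probability $p_1$ and down with probability $p_1x_j$. At each visit to a level $u\ge1$ before $\tau$, it steps up and never returns with probability $p_1(1-x_j)$. These events are disjoint, and each forces $\tau=\infty$. At level $u$, (3.1) gives the ratio of the weights of $\sigma^j$ and $\sigma$ as $x_j^{r-u}$. Consequently,
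$$T_j(u)\le Y_j\,\frac{x_j^{u-r}}{1-x_j},\qquad u\ge1.\tag{A.3}$$

Next fix counts $\eta'$ visited before $\tau$. Let $w'=w(\eta')$ and $W=\sum_\sigma w'_\sigma$. The sum of $p_1W$ over all finite outcome sequences on which $\tau$ has not yet occurred equals $T$.

Choose an alternative $a^*$ with the largest deficit $u^*\ge1$. For $J\ge2$, let $A_J$ be the set of $\sigma$ with $u_2,\dots,u_J\le0$, and let $B_J$ be the set with $2\le\sigma(a^*)\le J$. These sets are disjoint. We claim that
$$w'(A_J)\sum_{j=2}^Jx_j^e\le w'(B_J)\sum_{i>J}x_i^e,\qquad 0\le e\le u^*.\tag{A.4}$$
To see this, take $\sigma\in A_J$, so that $i=\sigma(a^*)>J$. Exchange ranks $i$ and $j$, where $2\le j\le J$, to obtain $\tilde\sigma\in B_J$. The two counts involved differ by at least $u^*$, so $w'_\sigma x_j^e\le w'_{\tilde\sigma}x_i^e$. The map $(\sigma,j)\mapsto(\tilde\sigma,i)$ is injective, and summing proves (A.4).

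Taking $J=\mu+1$ and $e=u^*$ in (A.4) gives
$$W\le\sum_\sigma w'_\sigma\sum_{j=2}^{\mu+1}\mathbf 1\{u_j\ge1\}\,\frac1\mu\sum_{i\ge2}(x_i/x_2)^{u_j}.$$
Here the terms with $i\le\mu+1$ cover the complement of $A_J$, and the remaining terms cover $A_J$. Summing over outcome sequences and applying (A.3) yields $T\le Y/\Gamma_2$.

Taking $e=1$ instead gives $w'(A_J)/W\le\sum_{i>J}x_i/s$ for every $J$. Thus, under $w'/W$, the least rank with positive deficit is stochastically no larger than a rank drawn with probabilities $x_j/s$. If the $\beta_j$ are nonincreasing, then
$$\Gamma_1W\le\sum_\sigma w'_\sigma\sum_{j\ge2}\beta_j\mathbf 1\{u_j\ge1\}.$$
Summing and applying (A.3) gives $\Gamma_1T\le\sum_j\beta_j\sum_{u\ge1}T_j(u)\le Y$. ∎

*Proof of (b).* Here $s\le1/3$. Let $r\ge2$. The function $x^{r-1}(1-x)^2$ increases on $[0,1/3]$, so Lemma A.5 applies with $\Gamma_1$. For $L=r+1$,
$$\bar c_r=\frac{s\Gamma_1}{1-s_r}\le\frac38\Gamma_1,\qquad H\le p_1^rs_{r+1}\le\frac{s^2\Gamma_1}{(1-s^2)^2}\le\frac9{64}\Gamma_1,$$
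and
$$\frac{\Gamma_1}{h_1}\le\frac49\,3^{1-r}(r+1)\Big(\frac43\Big)^r\le\frac{64}{81}.$$
Since $\frac{33}{64}\cdot\frac{145}{81}<1$, Lemma A.3(i) applies at some $c>\bar c_r$, simultaneously for all counts with lead below $r$. Hence $\gamma_r^->\bar c_r\ge\gamma_r^+$.

For $r=1$, note that $1-p_1\le p_1-1/k$. Every procedure therefore satisfies
$$\mathrm P(\mathrm{CS})\le\frac1k+\Big(p_1-\frac1k\Big)\mathrm P(N\ge1)+(1-p_1)\mathrm P(N\ge2)\le\frac1k+\Big(p_1-\frac1k\Big)\mathrm E[N].$$
So $\mathrm P(\mathrm{CS})\ge P_1=p_1$ requires $\mathrm E[N]\ge1$. ∎

*Proof of (c).* Here $s\le\bar s\equiv(1-2\varepsilon)/(1+2\varepsilon)$. For $2\le i<j$ we have $x_i+x_j\le1$, so $x_i(1-x_i)\ge x_j(1-x_j)$. The $\beta_j$ are thus nonincreasing for $r\ge3$. Moreover,
$$\Gamma_1\le\bar s^{\,r-1},\qquad \bar c_r/\Gamma_1\le\bar s/(1-\bar s^{\,r}).$$
Choose $\delta$ with $1-2\delta>\bar s$. Lemmas A.3(ii), A.4, and A.5 give $\gamma_r^-\ge(1-2\delta)\Gamma_1>\gamma_r^+$ once $r$ exceeds a constant depending only on $\varepsilon$. ∎

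*Proof of (d).* As $r\to\infty$, $\Gamma_2\to0$ and
$$\frac{\bar c_r}{\Gamma_2}\longrightarrow(1-x_2)\sum_{j\ge2}\frac{x_j}{1-x_j}=x_2+(1-x_2)\kappa(\mathbf p).$$
If $\kappa(\mathbf p)<1$, this limit is below one, and the same three lemmas give separation for large $r$. If $p_1\ge1/2$, then $\kappa(\mathbf p)\le(s-x_2)/(1-x_2)\le1$. Equality throughout occurs only at $\mathrm{SC}(k-1)$, which is covered by (a). ∎

### A.5. Proof of Theorem 3.2

Again put $x=1/\theta$, $m=k-1$, and $z_0=x^{r-1}$, with $r\ge2$. If $\mathcal M_r$ is optimal, it is Bayes for some $c>0$. For every $n$, it reaches $(n+r-1,n,0,\dots,0)$ with positive probability and continues there. At these counts, $\sum_{a\ge2}z_a\to z_0$ as $n\to\infty$. Lemma A.1(i) and convexity therefore bound $c$. Since $\mathcal M_r$ also stops at $(r,0,\dots,0)$, we obtain
$$\gamma(r,0,\dots,0)\le c\le\frac{z_0(1-x)^2}{1-z_0}.\tag{A.5}$$

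Starting at $(r,0,\dots,0)$, let $\tau$ be the first trial won by alternative 1 after which it has at least as many new wins as every other alternative.

Suppose that $a\ne1$ is best. With probability $(1-x)/(1+x)$, it scores a new win before 1 does and stays strictly ahead in new wins forever. Hence $Y\ge mx^r(1-x)/(1+x)$.

Suppose instead that 1 is best. By Wald's identity, $T$ is the expected number of its wins up to and including $\tau$. Each of its wins before $\tau$ is a downward step, from some level $u\ge2$, of one of the $m$ walks that count the new wins of a competitor minus those of 1. Each walk makes on average $x^u/(1-x)$ downward steps from level $u$. Therefore $T\le1+mx^2/(1-x)^2$.

Lemma A.3 thus applies with
$$\Gamma=\frac{mx^r(1-x)}{(1+x)\{1+mx^2/(1-x)^2\}}.$$
The ratio $\Gamma/\{z_0(1-x)^2\}$ does not depend on $r$. It exceeds one exactly when $mx(1-2x-x^2)>(1-x)(1-x^2)$, which is (3.2). For large $r$, Lemma A.3(ii) then contradicts (A.5). Finally, the fraction in (3.2) is less than one for $\theta\ge5$. ∎
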